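# Worst-Case Dimension Limits for the Consistency of Empirical Likelihood with General Estimating Equations

Claude

*Autonomous unpublished manuscript*

## Summary

The theory of empirical likelihood with a growing number of parameters rests on growth conditions that are usually regarded as technical. We show that such a condition is unavoidable, and determine it. Let the numbers $p$ of parameters and $r>p$ of estimating equations grow in proportion, with $\log n\le r=o(n)$. Consider the strongly identified models with sub-exponential, Lipschitz estimating functions and a nonsingular covariance matrix. The maximum empirical likelihood estimator is consistent in all of them if and only if $p=o(n^{1/2})$. The corresponding limits are $(n\log n)^{1/2}$ for exponential tilting and $n^{2/3}$ for the continuously updated generalized method of moments. Beyond these limits the estimators fail in a linear instrumental variable model with normal errors, because reweighting one observation destroys identification. For linear instrumental equations with sub-Gaussian data, on a parameter space of polylogarithmic radius where the covariance stays nonsingular, the limit for empirical likelihood is $n^{2/3}$, up to logarithmic factors. Bounding the weights restores the rate $(p/n)^{1/2}$ throughout the range $r=o(n)$.

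*Some key words*: Consistency; Empirical likelihood; General estimating equations; High dimensional data analysis; Instrumental variable.

## 1. Introduction

Empirical likelihood turns unbiased estimating equations into a likelihood-type criterion without a model for the distribution of the data (Owen, 2001). In fixed dimension its maximizer is efficient (Qin & Lawless, 1994). Its second-order bias also lacks terms that, for the generalized method of moments, grow with the number of equations (Newey & Smith, 2004). It is therefore often recommended when many equations are available.

Let $Z_1,\ldots,Z_n$ be independent and identically distributed. Let $g_i(\theta)=g(Z_i;\theta)\in\mathbb R^r$ satisfy $E\{g_i(\theta_0)\}=0$, where $\theta_0\in\Theta\subset\mathbb R^p$. The maximum empirical likelihood estimator is the global minimizer over $\Theta$ of

$$
\ell(\theta)=\min\Big\{-\sum_{i=1}^n\log w_i:\ w_i>0,\ \sum_{i=1}^n w_i=n,\ \sum_{i=1}^n w_ig_i(\theta)=0\Big\}. \tag{1}
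$$

Leng & Tang (2012) let $p$ and $r$ grow in proportion. When $p^5/n\to0$, they proved consistency, asymptotic normality and, for a penalized version, the oracle property. They described this rate as conservative, and pointed to $n$ as the dimension at which the method itself must stop. This leaves open how many parameters empirical likelihood can actually estimate.

Other sufficient conditions were given by Donald et al. (2003) and Newey & Windmeijer (2009) for fixed $p$, and by Chang et al. (2015) and Chang et al. (2018) for growing $p$. For the unpenalized estimator they keep $r$ below $n^{1/2}$. Hjort et al. (2009), Chen et al. (2009) and a recent preprint (arXiv:2612.22418) study the ratio (1) at the true parameter, which does not involve the nonconvex search over $\theta$. Liang & Chen (2023) study global consistency in fixed dimension. Closest to our mechanism, Schennach (2007) and Ghosh & Chaudhuri (2019) showed that the weights can concentrate on a few observations when a fixed dimensional model is misspecified. We find that dimension alone can produce a damaging concentration, in a correctly specified and strongly identified model. Our results, under the conditions of §§2 and 3, are as follows.

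1. We give a necessary and sufficient condition for empirical likelihood, exponential tilting, continuous updating and related estimators to be consistent in every regular model. It depends on the growth of the underlying divergence at infinity, whereas the classical higher-order comparisons depend only on its derivatives at one. For empirical likelihood it is $p=o(n^{1/2})$.
2. For linear instrumental equations on a parameter space of polylogarithmic radius with nonsingular covariance, the global maximizer attains the rate $(p/n)^{1/2}$ up to dimension $n^{2/3}$, apart from logarithmic factors. The exponent $2/3$ cannot be improved in this class.
3. Bounding the weights removes the obstruction for all $r=o(n)$.

The limits are worst-case statements, and particular models can do better.

## 2. Empirical Likelihood and Its Relatives in High Dimensions

Let $\phi:\mathbb R\to[0,\infty]$ be convex, lower semicontinuous and twice continuously differentiable near one, with $\phi(1)=\phi'(1)=0$ and $\phi''(1)=1$. Define

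$$
\ell_\phi(\theta)=\min\Big\{\sum_{i=1}^n\phi(w_i):\ \sum_{i=1}^nw_ig_i(\theta)=0\Big\}, \tag{2}
$$

with $\min\emptyset=\infty$, and let $\hat\theta$ be any minimizer over $\Theta$. This is the dual form of generalized empirical likelihood (Newey & Smith, 2004). For $\phi(w)=w-1-\log w$, minimizing over a common rescaling of the weights forces $\sum w_i=n$, so (2) equals (1). Other choices give exponential tilting (Kitamura & Stutzer, 1997) and continuous updating (Hansen et al., 1996). The quantity that governs consistency is

$$
M(t)=\max\{|w-1|:\phi(w)\le t\},
$$

the largest change in one weight that can be bought at cost $t$.

Write $\Sigma(\theta)=\mathrm{var}\{g_i(\theta)\}$. Let $\|\cdot\|$ be the Euclidean or spectral norm, and let $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ be the sub-exponential and sub-Gaussian norms. A model is a sequence indexed by $n$. We assume the following for some positive constants $b$ and $B$ that do not depend on $n$.

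- A.1 The set $\Theta$ is compact, with diameter at most $n^B$. The function $g$ is continuous in $\theta$, $E\{g_i(\theta_0)\}=0$, and $\|E\{g_i(\theta)\}\|\ge b\|\theta-\theta_0\|$ on $\Theta$.
- A.2 For all unit vectors $\nu$ and all $\theta,\theta'\in\Theta$, $\|\nu^{\rm T}g_i(\theta_0)\|_{\psi_1}\le B$ and $\|\nu^{\rm T}\{g_i(\theta)-g_i(\theta')\}\|_{\psi_1}\le B\|\theta-\theta'\|$.
- A.3 The eigenvalues of $\Sigma(\theta_0)$ are at least $b$.
- A.4 As $n\to\infty$, $r\ge\log n$, $r/n\to0$ and $p/r\to y\in(0,1)$.

These conditions neither imply nor follow from those of Leng & Tang (2012). We ask for lighter tails and for quantitative identification. We do not bound $r^{-1/2}\sup_\theta\|g_i(\theta)\|$, which grows with $p$ even in a normal linear regression on the unit ball. Under A.1–A.4 the minimizer of $\|\sum g_i(\theta)\|$ converges at the rate $(p/n)^{1/2}$, by Lemma 2 in the Appendix. Any failure of $\hat\theta$ is therefore due to the method and not to the problem.

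**THEOREM 1.** *Assume A.1–A.4 and $pM(p)/n\to0$. Then, for a constant $C$ and with probability tending to one, every minimizer of (2) satisfies*

$$
\|\hat\theta-\theta_0\|\le C\{(p/n)^{1/2}+pM(p)/n\}.
$$

The growth condition cannot be weakened for any divergence that grows at most polynomially.

**THEOREM 2.** *Assume A.4, that $M(t)\ge t^{\epsilon}$ for some $\epsilon>0$ and all large $t$, and that $\liminf pM(p)/n>0$. Then there are a constant $\eta>0$ and a linear instrumental variable model with the following properties. The model satisfies A.1–A.3, its errors are independent standard normal, and $\Sigma(\theta)\succeq I_r/4$ for every $\theta$. With probability tending to one, every minimizer of (2) satisfies $\|\hat\theta-\theta_0\|>\eta$.*

Applying Theorem 2 along subsequences gives the exact limits.

**COROLLARY 1.** *Under A.4, each estimator below is consistent in every model satisfying A.1–A.3 if and only if the condition in the last column holds.*

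| Estimator | $\phi(w)$ | Order of $M(t)$ | Condition |
|---|---|---|---|
| Empirical likelihood | $w-1-\log w$ | $t$ | $p=o(n^{1/2})$ |
| Exponential tilting | $w\log w-w+1$ | $t/\log t$ | $p=o\{(n\log n)^{1/2}\}$ |
| Continuous updating | $(w-1)^2/2$ | $t^{1/2}$ | $p=o(n^{2/3})$ |

Asymptotic normality fails together with consistency. Indeed, averaging over a uniformly distributed direction shows that in Theorem 2 there are nonrandom unit vectors $a_n$ for which $n^{1/2}a_n^{\rm T}(\hat\theta-\theta_0)$ is not bounded in probability.

Theorem 1 also supplies a remedy. Take $\phi(w)=w-1-\log w$ for $0<w\le2$ and $\phi(w)=\infty$ otherwise. Then $M(t)\le1$, so the estimator converges at the rate $(p/n)^{1/2}$ under A.1–A.4 alone. It coincides with the usual estimator whenever the weights of the latter are at most two. Range restrictions of this kind are familiar in survey calibration (Deville & Särndal, 1992).

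## 3. Empirical Likelihood on a Small Parameter Space

The model behind Theorem 2 has a parameter space of radius of order $(n/p)^{1/2}$, or at most a power of $n$ in general. One may hope to avoid the failure by keeping $\Theta$ small. We now show that this helps, but only up to a second limit. In this section $\hat\theta$ minimizes (1).

- A.5 For a fixed $d$, $g_i(\theta)=U_i(Y_i-X_i^{\rm T}\theta)$, where $U_i$ is $r\times d$, $X_i$ is $p\times d$ and $Y_i\in\mathbb R^d$. Let $\varepsilon_i=Y_i-X_i^{\rm T}\theta_0$. Every linear combination with unit coefficient vector of the entries of $\varepsilon_i$, of a column of $U_i$, or of a column of $X_i$ has $\psi_2$-norm at most $B$.
- A.6 The set $\Theta$ contains the ball of radius $b$ about $\theta_0$ and lies in the ball of radius $(\log n)^B$ about $\theta_0$. Moreover $\Sigma(\theta)\succeq bI_r$ for all $\theta\in\Theta$.

Condition A.5 covers linear instrumental variables, and the linear quadratic inference function and measurement error equations in Examples 1 and 3 of Leng & Tang (2012). Put $G=E(U_iX_i^{\rm T})$, $\Sigma=\Sigma(\theta_0)$ and $V=(G^{\rm T}\Sigma^{-1}G)^{-1}$.

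**THEOREM 3.** *Assume A.1–A.6. There is a constant $C_1$, depending only on $b$, $B$ and $d$, such that if $r\le n^{2/3}(\log n)^{-C_1}$, then*

$$
\Big\|\hat\theta-\theta_0-VG^{\rm T}\Sigma^{-1}n^{-1}\sum_{i=1}^ng_i(\theta_0)\Big\|=o_p(n^{-1/3}),\qquad \ell(\hat\theta)=\frac{r-p}{2}+o_p(n^{1/3}),
$$

*and $\|\hat\theta-\theta_0\|=O_p\{(p/n)^{1/2}\}$.*

For $p\ge n^{1/3}$ the remainder is of smaller order than the error, so $\hat\theta$ agrees in norm with the optimal linear combination of the equations.

**THEOREM 4.** *Assume A.4 and $p\ge n^{2/3}$. There is a model satisfying A.1–A.6 in which, with probability tending to one, every minimizer of (1) satisfies $\|\hat\theta-\theta_0\|>1$.*

The radius of $\Theta$ in this model is a power of $\log n$. We do not prove the same for a bounded radius.

Theorem 3 needs a different argument from Theorem 1. When $p$ is much larger than $n^{1/2}$, the set $\{\theta:\ell(\theta)\le\ell(\theta_0)\}$ can contain distant points, so a comparison with $\ell(\theta_0)$ does not localize the estimator. Instead we condition on the observations that receive large weights. We then show that, whichever they are, the remaining observations must still pay almost $(r-p)/2$.

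## 4. An Example

Theorems 2 and 4 use one model, in which different instruments are available in different parts of the sample. Fix an integer $q\le\min(p/2,r-p)$ and $\gamma\in(0,1/2]$. Split $U$ into blocks of lengths $q,q,q,r-3q$, and split $X$ and $\theta$ into blocks of lengths $q,q,p-2q$. Let the following be independent:

- a group label, uniform on $\{1,2,3,4\}$;
- a sign $s=\pm1$ with mean $\gamma$;
- $\varepsilon\sim N(0,1)$, $\xi,\xi'\sim N(0,I_q)$ and $\xi''\sim N(0,I_{r-3q})$.

Set $Y=X^{\rm T}\theta_0+\varepsilon$ and $g=U(Y-X^{\rm T}\theta)$, with $U$ and $X$ as follows.

| Group | $U$ | $X$ |
|---|---|---|
| 1 | $(\xi,0,0,0)$ | $(s\xi,0,0)$ |
| 2 | $(0,\xi,0,0)$ | $(\xi',\xi,0)$ |
| 3 | $(0,0,\xi,0)$ | $(0,\xi',0)$ |
| 4 | $(0,0,0,\xi'')$ | $(0,0,\text{first }p-2q\text{ entries of }\xi'')$ |

The singular values of $G$ are $\gamma/4$ and $1/4$. Since $\varepsilon$ is independent of $(U,X)$, we have $\Sigma(\theta)\succeq E(UU^{\rm T})=I_r/4$. Conditions A.2 and A.5 hold with absolute constants. Write $\theta-\theta_0=(\delta^{(1)},\delta^{(2)},\delta^{(3)})$. The four groups enter disjoint sets of equations, so

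$$
\ell_\phi(\theta)=\ell_1(\delta^{(1)})+\ell_2(\delta^{(1)},\delta^{(2)})+\ell_3(\delta^{(2)})+\ell_4(\delta^{(3)}). \tag{3}
$$

Group 4 serves only to reach the prescribed $p$ and $r$.

The failure arises in three steps. First, a weight of order $n/q$ on one member of group 1 with $s=-1$ makes the weighted Jacobian nearly singular, so $\delta^{(1)}$ can be moved to any distance $K$. Second, this inflates the residuals in group 2, so $\delta^{(2)}$ becomes cheap to move. Third, moving $\delta^{(2)}$ fits part of the noise in the surplus equations of group 3. For $K^2\le n/q$ the gain is of order $K^2q^2/n$, while the price for empirical likelihood is of order $n/q$. Taking $K^2=n/q$ gives the exponent $1/2$, and taking $K$ polylogarithmic gives $2/3$.

A folded concave penalty does not prevent this. Suppose that the penalty on each coordinate is nondecreasing and constant on $[1,\infty)$, as that of Fan & Li (2001) is for small tuning parameters. Let the first $2q$ coordinates of $\theta_0$ equal two. Their penalty is then maximal throughout the unit ball about $\theta_0$, and the proofs of Theorems 2 and 4 apply unchanged to the penalized criterion.

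## Appendix

We write "whp" for "with probability tending to one", $c$ and $C$ for positive constants, and $\delta=\theta-\theta_0$. We call $\sum\phi(w_i)$ the cost of $w$, and call $w$ feasible at $\theta$ if $\sum w_ig_i(\theta)=0$. We use Bernstein's inequality, nets, symmetrization, contraction and singular value bounds for normal matrices without further comment; see Vershynin (2018). By convexity,

$$
\phi(1+s)\ge c\min(s^2,|s|),\qquad M(at)\le aM(t)\quad(a\ge1). \tag{A1}
$$

In particular, weights of cost at most $R\le n$ satisfy $\|w-1\|_1\le C(nR)^{1/2}$.

### Proof of Theorem 1

**LEMMA 1.** *Let $a_1,\ldots,a_n\in\mathbb R^r$ and suppose $\rho=\inf_{\|\nu\|=1}\sum|\nu^{\rm T}a_i|>0$. Then every $h\in\mathbb R^r$ equals $\sum f_ia_i$ for some $f$ with $\|f\|_\infty\le\|h\|/\rho$. If the $a_i$ are independent and identically distributed, $\|\nu^{\rm T}a_i\|_{\psi_1}\le B$ and $E(\nu^{\rm T}a_i)^2\ge b$ for all unit $\nu$, and $r/n\to0$, then $\rho\ge cn$ whp.*

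*Proof.* The convex set $\{\sum f_ia_i:\|f\|_\infty\le1\}$ has support function $\sum|\nu^{\rm T}a_i|$, so it contains the ball of radius $\rho$. Hölder's inequality gives $E|\nu^{\rm T}a_i|\ge c$. By symmetrization and contraction, the expected supremum over $\nu$ of the centred sum is at most $C(nr)^{1/2}=o(n)$. ∎

**LEMMA 2.** *Assume A.1–A.4 and fix $C_0$. Whp, for all $\theta\in\Theta$ and all $w$ of cost at most $C_0r$,*

$$
\Big\|\sum\{g_i(\theta)-Eg_i(\theta)\}\Big\|\le C(1+\|\delta\|)(nr)^{1/2},\qquad
\Big\|\sum(w_i-1)g_i(\theta)\Big\|\le C(1+\|\delta\|)\{(nr)^{1/2}+rM(r)\}.
$$

*Proof.* Fix $\rho\in\{1,2,4,\ldots\}$, and consider $\nu^{\rm T}g_i(\theta)/\rho$ for $\|\nu\|=1$ and $\|\delta\|\le\rho$. In $\psi_1$-norm this is bounded and Lipschitz in $(\nu,\delta/\rho)$, which ranges over a bounded subset of $\mathbb R^{r+p}$. Let $x\in\{0,\pm1\}^n$ have $k$ nonzero entries. Chaining along $2^{-j}$-nets, of cardinality at most $e^{Cjr}$, shows that for $t\ge r$,

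$$
\sup_{\|\delta\|\le\rho}\Big\|\sum x_i\{g_i(\theta)-Eg_i(\theta)\}\Big\|\le C\rho\{(kt)^{1/2}+t\}
$$

with probability at least $1-e^{-t}$. Only $O(\log n)$ values of $\rho$ are needed. Taking $x_i\equiv1$ and $t=2r$ gives the first claim.

There are at most $(2en/k)^k$ such vectors $x$. Taking $t=2r+3k\log(en/k)$ shows that whp, for all $x$ and $\theta$,

$$
\Big\|\sum x_ig_i(\theta)\Big\|\le C(1+\|\delta\|)\{r+k\log(en/k)\}.
$$

Now write $w_i-1=\int_0^\infty \mathrm{sgn}(w_i-1)1\{|w_i-1|>s\}\,ds$, and let $k(s)=\#\{i:|w_i-1|>s\}$. By (A1), $k(s)=0$ for $s>CM(r)$, $k(s)\le\min(n,Cr/s^2)$ for $s\le1$, and $\int_1^\infty k(s)\,ds\le Cr$. On $(0,1]$ use $k\log(en/k)\le Cn^{1/4}k^{3/4}$, whose integral is at most $C(nr)^{1/2}$. On $(1,\infty)$ use $k\log(en/k)\le k\log(en/r)+r$. Since $r\log(en/r)\le C(nr)^{1/2}$, the second claim follows. ∎

By Lemmas 1 and 2, whp there are weights feasible at $\theta_0$ with $\|w-1\|_\infty\le C(r/n)^{1/2}$. Hence $\ell_\phi(\hat\theta)\le\ell_\phi(\theta_0)\le C_0r$. Apply Lemma 2 to the optimal weights at $\hat\theta$. With A.1, this gives

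$$
b\|\hat\theta-\theta_0\|\le C(1+\|\hat\theta-\theta_0\|)\{(r/n)^{1/2}+rM(r)/n\}.
$$

The last factor tends to zero and $rM(r)\le CpM(p)$, so Theorem 1 follows. ∎

### A second-order evaluation for linear equations

Assume A.5. We write $a\lesssim a'$, or $a=\tilde O(a')$, if $\|a\|\le(\log n)^Ca'$, where $C$ does not depend on the integers $R$ and $k$ below. Fix $\epsilon>0$ and $A\ge4$. Let $r\le R\le n^{1-\epsilon}$ and $\tau=(R/n)^{1/2}$, and let the sample size be $N\in[n/5,n]$. Put $W_i=(\varepsilon_i,-X_i^{\rm T})^{\rm T}$. With probability at least $1-n^{-2AR}$, for all $f\in\mathbb R^N$,

$$
\Big\|\sum|f_i|U_iU_i^{\rm T}\Big\|+\Big\|\sum|f_i|W_iW_i^{\rm T}\Big\|\lesssim R\|f\|_\infty+\|f\|_1,\qquad
\Big\|\sum\{U_iW_i^{\rm T}-E(U_iW_i^{\rm T})\}\Big\|\lesssim n\tau. \tag{A2}
$$

For the second bound, and for the first with $f$ the indicator of a set, use Bernstein's inequality, a net and a union bound over sets. General $f$ follows by integrating over level sets. By the Cauchy–Schwarz inequality, the first bound also controls $\|\sum f_iU_iW_i^{\rm T}\|$. It also gives, for all sets $S$ and all $a_i\in\mathbb R^d$,

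$$
\Big\|\sum_{i\in S}U_ia_i\Big\|^2+\Big\|\sum_{i\in S}X_ia_i\Big\|^2\lesssim(R+|S|)\sum_{i\in S}\|a_i\|^2. \tag{A3}
$$

Now suppose $E(U_i\varepsilon_i)=0$ and $G^{\rm T}G=I_p$, with $p=0$ allowed. Let $0\le k<R$. A *configuration* consists of a nonrandom subspace $\mathcal E\subset\mathbb R^r$ of dimension at most $dk$ and a nonrandom point $\delta_0\in\mathcal F=G^{\rm T}\mathcal E$. We require $\|\delta_0\|\lesssim1$ and $\Omega=E(U_ie_ie_i^{\rm T}U_i^{\rm T})\succeq cI_r$, where $e_i=\varepsilon_i-X_i^{\rm T}\delta_0$.

Let $\Pi$ be the orthogonal projection onto $\mathcal F^\perp$. Let the columns of $F$ be an orthonormal basis of $\{\mathcal E+\mathrm{col}(G)\}^\perp$. Their number $m$ lies between $r-p-dk$ and $r-p$. Define

$$
P=F(F^{\rm T}\Omega F)^{-1}F^{\rm T},\qquad Q=\Pi G^{\rm T},\qquad T=Q(I_r-\Omega P).
$$

Then $P$ and $Q$ annihilate $\mathcal E$, and $PG=0$, $QG=\Pi$ and $P\Omega P=P$. With $\bar g=N^{-1}\sum U_ie_i$, set

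$$
\lambda=P\bar g,\quad \delta_1=\delta_0+T\bar g,\quad \alpha_i=U_i^{\rm T}\lambda,\quad \beta_i=\varepsilon_i-X_i^{\rm T}\delta_1,\quad t_i=\alpha_i^{\rm T}\beta_i .
$$

Both $P$ and $T$ annihilate $E(\bar g)=-G\delta_0$, so (A2) gives $\|\lambda\|+\|\delta_1-\delta_0\|\lesssim\tau$.

Let $\omega_i=\tau^{-2}\|\alpha_i\|^2+\|\beta_i\|^2+\|e_i\|^2$. Let $I$ be the set of indices left after removing the $k$ largest $\omega_i$. Finally put

$$
w_i^0=(1+t_i)^{-1},\qquad h=\sum_{i\in I}w_i^0U_i\beta_i,\qquad \Psi=\sum_{i\in I}\log(1+t_i).
$$

**LEMMA 3.** *For each configuration, with probability at least $1-3n^{-A(k+1)}$, (A2) holds and*

*(i) $\max_{i\in I}\omega_i\lesssim1$ and $\sum_{i\notin I}\omega_i\lesssim k$;*

*(ii) $\|Ph\|+\|Qh\|\lesssim R$;*

*(iii) $|\Psi-m/2|\lesssim\{R(k+1)\}^{1/2}+R^2/n$.*

*Proof.* (i) Fix a set $S$ of size $k+1$, and let $\bar g^S=N^{-1}\sum_{i\notin S}U_ie_i$. Given the observations outside $S$, the vectors $(e_i,U_i^{\rm T}P\bar g^S,X_i^{\rm T}T\bar g^S)$, $i\in S$, are independent and sub-Gaussian. Hence, outside an event of probability $n^{-(A+2)(k+1)}$, the sums of their squared norms over $S$ are $\tilde O(k+1)$ times $1$, $\|P\bar g^S\|^2$ and $\|T\bar g^S\|^2$, respectively.

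By (A3), $\|\bar g-\bar g^S\|\lesssim\{R(k+1)\}^{1/2}/n\le\tau^2$, so the last two norms are $\tilde O(\tau)$. By (A2), replacing $\bar g^S$ with $\bar g$ changes the vectors by a total squared norm of $\tilde O\{\tau^4(k+1)\}$. Thus $\sum_{i\in S}\omega_i\lesssim k+1$. A union bound over $S$ proves (i).

(ii) Truncate $\|e_i\|$ at a power of $\log n$ that exceeds its bound on $I$ and makes the truncation bias $O(1/n)$. Bernstein's inequality and a net show that the truncated version of $\sum U_ie_ie_i^{\rm T}U_i^{\rm T}$ is within $\tilde O(n\tau)$ of $N\Omega$, with probability at least $1-n^{-2AR}$. Its terms outside $I$ contribute $\tilde O(R)$, by (A2). Hence

$$
\sum_{i\in I}U_ie_ie_i^{\rm T}U_i^{\rm T}=N\Omega+\tilde O(n\tau). \tag{A4}
$$

On $I$ we have $|t_i|\lesssim\tau$. Therefore $w_i^0\beta_i=\beta_i-e_ie_i^{\rm T}\alpha_i+\rho_i$, with $\|\rho_i\|\lesssim\tau^2+\tau\|\beta_i-e_i\|$. Since $\sum\|\beta_i-e_i\|^2\lesssim n\tau^2$, (A3) gives $\|\sum_IU_i\rho_i\|\lesssim R$. It also gives $\|\sum_{i\notin I}U_i\beta_i\|\lesssim R$. Using (A2) and (A4),

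$$
h=N\{(I_r-\Omega P)\bar g-G(\delta_1-\delta_0)\}+\tilde O(R).
$$

The term in braces is annihilated by $P$ and by $Q$, which proves (ii).

(iii) Call a sample *regular* if it satisfies (A2), (i) and (ii). This has probability at least $1-n^{-A(k+1)}$. Take two regular samples that differ in at most $s$ positions, where $\{n(k+1)\}^{1/2}\le s\lesssim\{n(k+1)\}^{1/2}$, and use primes for the second sample. Let $J$ consist of these positions and the complements of $I$ and $I'$.

By (i) and (A3), $\|\bar g'-\bar g\|\lesssim(R+s)/n$. Concavity of the logarithm gives

$$
\Psi'-\Psi\le\tilde O(s\tau)+\sum_{i\notin J}w_i^0(t_i'-t_i).
$$

The last sum equals

$$
(\bar g'-\bar g)^{\rm T}P\sum_{i\notin J}w_i^0U_i\beta_i-(\delta_1'-\delta_1)^{\rm T}\sum_{i\notin J}w_i^0X_i\alpha_i+\sum_{i\notin J}w_i^0(\alpha_i'-\alpha_i)^{\rm T}(\beta_i'-\beta_i).
$$

By (ii) and (A3), $\|P\sum_{i\notin J}w_i^0U_i\beta_i\|\lesssim R+s$. Since $G^{\rm T}\lambda=0$, (A2) gives

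$$
\Big\|\sum X_i\alpha_i\Big\|\lesssim R, \tag{A5}
$$

and then (A3) gives $\|\sum_{i\notin J}w_i^0X_i\alpha_i\|\lesssim R+s$. By (A2), the third term is $\tilde O(n\|\bar g'-\bar g\|^2)$. By symmetry between the two samples,

$$
|\Psi'-\Psi|\lesssim s\tau+(R+s)^2/n\lesssim\Delta_k,\qquad \Delta_k=\{R(k+1)\}^{1/2}+R^2/n.
$$

Under a product measure on $N$ coordinates, two sets of probabilities $\pi_1$ and $\pi_2$ are at Hamming distance at most $\sum_{j=1}^2\{(N/2)\log(1/\pi_j)\}^{1/2}$ (Marton, 1996). Let $\psi$ be a median of $\Psi$ among regular samples. It follows that, with probability at least $1-3n^{-A(k+1)}$, the sample is regular and $|\Psi-\psi|\lesssim\Delta_k$.

It remains to locate $\psi$. Let $\Psi_3=\sum_i(t_i-t_i^2/2+t_i^3/3)$. The argument for (i), applied to singletons, gives $\max_i\omega_i\lesssim1$ with probability at least $1-n^{-A}$. On that event $|\Psi-\Psi_3|\lesssim n\tau^4+k\tau$. Since $|\psi|\le n$ and $E(\Psi_3^2)\lesssim n^2$, we obtain $|\psi-E(\Psi_3)|\lesssim\Delta_k$.

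To compute $E(\Psi_3)$, let $\chi=N^{-1}\sum_{j\ge2}\{U_je_j-E(U_je_j)\}$. Then $\alpha_1=a+a'$ and $\beta_1=e_1+v+v'$, where

$$
a=U_1^{\rm T}P\chi,\quad v=-X_1^{\rm T}T\chi,\quad a'=U_1^{\rm T}PU_1e_1/N,\quad v'=-X_1^{\rm T}TU_1e_1/N.
$$

In every fixed $L^j$-norm, $a$ and $v$ are $\tilde O(\tau)$, while $a'$ and $v'$ are $\tilde O(\tau^2)$. Expand $t_1-t_1^2/2+t_1^3/3$ by powers of $\tau$.

- The first-order term $a^{\rm T}e_1$ has mean zero.
- At second order, $E(a^{\rm T}v)=0$ because $PG=0$. Also $E(a'^{\rm T}e_1)=m/N$ and $E(a^{\rm T}e_1)^2=(N-1)m/N^2$.
- Given the first observation, each third-order term is linear or cubic in $\chi$. The linear terms have mean zero. The cubic terms have mean $\tilde O(R^{3/2}/n^2)=\tilde O(\tau^4)$.
- All remaining terms are $\tilde O(\tau^4)$.

Hence $E(\Psi_3)=m/2+\tilde O(R^2/n)$, which proves (iii). ∎

For $\phi(w)=w-1-\log w$ we shall use

$$
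\phi(w_i)=\log(1+t_i)-w_it_i+\phi(w_i/w_i^0),\qquad \frac{(w-w')^2}{w+w'}\le2w'\phi(w/w'). \tag{A6}
$$

**LEMMA 4.** *Let $k=0$. Whp there are weights feasible at $\theta_0+\delta_1$ that satisfy $\max_i|w_i-1+t_i|\lesssim\tau^2$ and have empirical likelihood cost $(r-p)/2+\tilde O(R^{1/2}+R^2/n)$.*

*Proof.* Here $Q=G^{\rm T}$ and $F^{\rm T}=F^{\rm T}\Omega P$, so Lemma 3(ii) gives $\|h\|\lesssim R$. By Lemma 1 and (A2), $\sum|\nu^{\rm T}U_i\beta_i|\ge cn-\tilde O(n\tau)$ for all unit $\nu$. Lemma 1 therefore gives feasible weights with $\|w-w^0\|_\infty\lesssim\tau^2$. Feasibility implies $\sum w_it_i=0$. By (A6), the cost is $\Psi+\tilde O(n\tau^4)$, and Lemma 3(iii) applies. ∎

### Proof of Theorem 3

A linear change of parameter, which alters only the constants, gives $G^{\rm T}G=I_p$. Put $L=n^{1/3}$, and let $R$ be the integer part of $n^{2/3}(\log n)^{-C_1}$. The logarithmic factors hidden in $\lesssim$ do not depend on $C_1$. We take $C_1$ so large that all terms $\tilde O(R^{1/2})$ below are $o(L)$ and all terms $\tilde O(RL/n)$ are $o(1)$. By Lemma 4, whp

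$$
\ell(\hat\theta)\le(r-p)/2+\tilde O(R^{1/2})\le R. \tag{A7}
$$

*Step 1: a union bound.* For each set $H$ of $k\le2R/L$ indices, let $\mathcal E$ be spanned by the columns of $U_i$, $i\in H$. Take an $n^{-1}$-net, of cardinality at most $n^{2dk}$, of the ball in $\mathcal F$ about zero that contains the projection of $\Theta-\theta_0$. Keep the net points at which $\Omega\succeq cI_r$, for a small fixed $c$.

Given the observations in $H$, these points define nonrandom configurations for the other $N=n-k$ observations. Take $A=2d+3$. Then whp (A2) holds for the whole sample, and the conclusions of Lemma 3 hold for all these configurations at once.

*Step 2: choice of the configuration.* Let $w$ be the optimal weights at $\hat\theta$, and put $\delta=\hat\theta-\theta_0$ and $H=\{i:w_i>L\}$. Each index in $H$ costs at least $L/2$, so $k=|H|\le2R/L$. From now on, all sums run over indices outside $H$. Since $P$ and $Q$ annihilate $\mathcal E$,

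$$
P\sum w_ig_i(\hat\theta)=0,\qquad Q\sum w_ig_i(\hat\theta)=0. \tag{A8}
$$

By (A2),

$$
\Big\|\sum\{w_iU_iW_i^{\rm T}-E(U_iW_i^{\rm T})\}\Big\|\lesssim RL+n\tau, \tag{A9}
$$

and the right-hand side, with its hidden factor, is $o(n)$. Also by (A2), $\sum(1+w_i)U_iU_i^{\rm T}$ and $\sum(1+w_i)X_iX_i^{\rm T}$ are $\tilde O(n)$.

The second equation in (A8) and (A9) give $\|\Pi\delta\|\lesssim RL/n+\tau$. Let $\delta_0$ be the net point nearest to $\delta-\Pi\delta$. Then $\|\delta-\delta_0\|=o(1)$, so by A.2 and A.6 this point was kept in Step 1. We use its configuration.

*Step 3: the cost outside $H$.* Let $D=\sum_{i\in I}\phi(w_i/w_i^0)$. By the Cauchy–Schwarz inequality, (A6) and Lemma 3(i),

$$
\Big\|\sum_{i\in I}(w_i-w_i^0)U_i\beta_i\Big\|^2\lesssim nD,\qquad
\Big\|\sum(w_i-1)X_i\alpha_i\Big\|^2\lesssim n\tau^2(R+Lk)\lesssim R^2. \tag{A10}
$$

By (A3), $\|\sum_{i\notin I}w_iU_i\beta_i\|\lesssim L(Rk)^{1/2}$. The second equation in (A8) can be written as

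$$
Q\sum w_iU_iX_i^{\rm T}(\delta-\delta_1)=Q\sum w_iU_i\beta_i .
$$

Here $QG=\Pi$, and the component of $\delta-\delta_1$ in $\mathcal F$ has norm at most $1/n$. Hence (A9), (A10) and Lemma 3(ii) give

$$
n\|\delta-\delta_1\|\lesssim R+(nD)^{1/2}+L(Rk)^{1/2}. \tag{A11}
$$

The first equation in (A8) gives $\sum w_it_i=(\delta-\delta_1)^{\rm T}\sum w_iX_i\alpha_i$. By (A5), (A10) and (A11), and since $R^2/n\le R^{1/2}$ and $RL\le n$,

$$
\Big|\sum w_it_i\Big|\le\tilde O(R)\|\delta-\delta_1\|\le D/2+\tilde O\{(k+1)R^{1/2}\}.
$$

Moreover $\sum_{i\notin I}w_i|t_i|\lesssim L\tau k\le kR^{1/2}$. Now sum the identity in (A6) over $I$, add the cost of $H$, and apply Lemma 3(iii). This yields

$$
\ell(\hat\theta)\ge(r-p)/2+kL/2+D/2-\tilde O\{(k+1)R^{1/2}\}. \tag{A12}
$$

*Step 4: conclusion.* Comparing (A12) with (A7) forces $k=0$ and $D\lesssim R^{1/2}$. It also gives the stated value of $\ell(\hat\theta)$. By (A11), $\|\delta-\delta_1\|\lesssim R/n+R^{1/4}n^{-1/2}$, which is $o(n^{-1/3})$ for large $C_1$.

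For $k=0$ we have $\Omega=\Sigma$ and $I_r-\Omega P=GVG^{\rm T}\Sigma^{-1}$, so $\delta_1=VG^{\rm T}\Sigma^{-1}\bar g$. This proves the expansion. Since $E\|\delta_1\|^2\le Cp/n$, the rate follows when $p\ge n^{1/3}$. For smaller $p$ it follows from Theorem 1. ∎

### Proofs of Theorems 2 and 4

Consider the model of §4 with $n^{1/3}\le q\le n^{1-\epsilon}$ for some $\epsilon>0$. Condition on the group labels. Whp each group has size $N\sim n/4$. Put $\tau=(q/n)^{1/2}$.

**LEMMA 5.** *Let $K\to\infty$ with $K^2\le n/q$, and let $\sigma\in\{-1,1\}$. Whp there are $\delta^{(1)}$ and $\delta^{(2)}$, with $\|\delta^{(1)}\|=K$ and $\|\delta^{(2)}\|\le C$, at which*

$$
\ell_1+\ell_2+\ell_3\le\phi(1+\sigma\gamma n/q)+\Lambda-c_0K^2q^2/n .
$$

*Here $\Lambda=q/2+o(q)$, and for empirical likelihood $\Lambda=q/2+\tilde O(q^{1/2}+q^2/n)$. Neither $c_0>0$ nor the hidden logarithmic factor depends on $\gamma$ or $K$.*

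*Proof.* *Group 1.* Let $j$ be the first member with $s_j=-\sigma$. Whp

$$
S=\sum_{i\ne j}s_i\xi_i\xi_i^{\rm T}=\gamma N\{I_q+o(1)\},\qquad \delta^0=S^{-1}\sum_{i\ne j}\xi_i\varepsilon_i=o(1).
$$

Put $\delta^{(1)}=\delta^0+aS^{-1}\xi_j$, with $a>0$ chosen so that $\|\delta^{(1)}\|=K$. Give every member other than $j$ weight one. The equations of group 1 then reduce to

$$
-a\xi_j+w_j\xi_j(\varepsilon_j+\sigma\xi_j^{\rm T}\delta^{(1)})=0 .
$$

Since $a\sim\gamma NKq^{-1/2}$ and $\xi_j^{\rm T}\delta^{(1)}\sim Kq^{1/2}$, they are solved by a weight $w_j\sim\sigma\gamma N/q$. Hence $\ell_1\le\phi(1+\sigma\gamma n/q)$.

*Group 2.* Given group 1, the variables $y_i=\varepsilon_i-\xi_i'^{\rm T}\delta^{(1)}$ are $N(0,1+K^2)$ and independent of the $\xi_i$. Let $\zeta$ be the least squares coefficient of $y_i$ on $\xi_i$. Whp $\|\zeta\|\le CK\tau\le C$. Put $\kappa=c_1K^2q/n\le c_1$, for a small constant $c_1$.

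Take any unit vector $\nu$, and let $\delta^{(2)}=\zeta+\kappa\nu$. The unweighted equations of group 2 then have norm at most $Cn\kappa$. The quantity $\rho$ of Lemma 1 is at least $cnK-Cn$. So there are feasible weights within $C\kappa/K$ of one. Therefore, for all $\nu$,

$$
\ell_2\le Cn\kappa^2/K^2=Cc_1\kappa q. \tag{A13}
$$

*Group 3.* Given groups 1 and 2, the residuals $e_i=\varepsilon_i-\xi_i'^{\rm T}\zeta$ are normal, have variance between $1$ and $C$, and are independent of the $\xi_i$. Apply Lemma 4 to the equations $\xi_ie_i$, with $p=0$ and $R=q$. Let $w$, $\lambda$, $\alpha_i=\xi_i^{\rm T}\lambda$ and $t_i=\alpha_ie_i$ be as there, and let $\Lambda$ be the cost of $w$.

Since $\|w-1\|_\infty\to0$, $\Lambda$ has the stated form and $\sum t_i^2\sim q$. Also $cq\le\sum\alpha_i^2\le Cq$, because $\|\sum\xi_ie_i\|^2/\sum e_i^2$ is $\chi^2_q$ and $\sum\xi_i\xi_i^{\rm T}=N\{I_q+o(1)\}$.

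Let $\xi_i^\perp$ be the projection of $\xi_i'$ onto a $(q-1)$-dimensional subspace orthogonal to $\zeta$. These normal vectors are independent of all the $\xi_i$, $e_i$ and $w_i$. Hence whp

$$
\Big\|\sum w_i\xi_i(\xi_i^{\perp})^{\rm T}\Big\|\le C(nq)^{1/2},\qquad \Big\|\sum w_i\alpha_i\xi_i^\perp\Big\|\ge cq .
$$

Let $\nu$ be the direction of the last vector, and put $d_i=\nu^{\rm T}\xi_i'$, so that $\sum d_i^2\le Cn$. At $\delta^{(2)}=\zeta+\kappa\nu$ the residuals are $e_i-\kappa d_i$. The weights $w+f$ are feasible there if

$$
\sum f_i\xi_i(e_i-\kappa d_i)=\kappa\sum w_i\xi_id_i .
$$

For small $c_1$, Lemma 1 gives a solution with $\|f\|_\infty\le C\kappa\tau$. Since $\phi'(w_i)=-t_i\{1+o(1)\}+\tilde O(\tau^2)$, its cost is at most

$$
\Lambda-\sum t_if_i+o(\kappa q)+C\kappa^2q .
$$

Multiplying the feasibility equation by $\lambda^{\rm T}$ gives

$$
\sum t_if_i=\kappa\sum w_i\alpha_id_i+\kappa\sum f_i\alpha_id_i\ge c\kappa q-C\kappa^2q .
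$$

Thus $\ell_3\le\Lambda-c\kappa q/2$ for small $c_1$. Adding (A13) and decreasing $c_1$ completes the proof. ∎

**LEMMA 6.** *There is a constant $C$ such that, for each fixed $\eta\in(0,1)$, whp $\ell_3(\delta^{(2)})\ge(1-C\eta)q/2$ for all $\|\delta^{(2)}\|\le\eta$.*

*Proof.* Define $\alpha_i$ as in the preceding proof, with $\zeta=0$. Whp

$$
\max_i|\alpha_i|\lesssim\tau,\qquad \sum\alpha_i^2\le Cq,\qquad \sum\alpha_i\varepsilon_i\sim q,\qquad \sum\alpha_i^2\varepsilon_i^2\sim q .
$$

The $\xi_i'$ are independent of these quantities, so $\|\sum\alpha_i\xi_i'\|\le Cq$ and $\|\sum\alpha_i^2\xi_i'\xi_i'^{\rm T}\|\le Cq$. Let $e_i=\varepsilon_i-\xi_i'^{\rm T}\delta^{(2)}$. Uniformly in $\|\delta^{(2)}\|\le\eta$,

$$
\sum\alpha_ie_i\ge(1-C\eta)q,\qquad \sum\alpha_i^2e_i^2\le(1+C\eta)q. \tag{A14}
$$

Let $1+f$ be feasible, with cost $\ell_3\le q$. Then $\sum\alpha_ie_i=-\sum f_i\alpha_ie_i$. We split the last sum into three parts, using (A1).

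*Indices with $|f_i|\le\tau^{1/4}$.* Here $\sum f_i^2\le\{2+o(1)\}\ell_3$. By (A14), they contribute at most $(1+C\eta)(2q\ell_3)^{1/2}$.

*Indices with $\tau^{1/4}<|f_i|\le\tau^{-1/4}$.* There are at most $Cq\tau^{-1/2}$ of them. Over them $\sum f_i^2\le Cq\tau^{-1/4}$ and, by (A2), $\sum e_i^2\lesssim q\tau^{-1/2}$. They contribute $\tilde O(q\tau^{5/8})=o(q)$.

*The remaining indices.* They form a set $S$ of size at most $Cq\tau^{1/4}$. By feasibility and (A2),

$$
\Big\|\sum_{i\in S}f_ie_i\xi_i\Big\|=\Big\|\sum_ie_i\xi_i+\sum_{i\notin S}f_ie_i\xi_i\Big\|\lesssim(nq)^{1/2}.
$$

Since $q\tau^{1/4}\log n=o(q)$, whp every collection of that many $\xi_i$ forms a matrix with least singular value at least $q^{1/2}/2$. Hence $\sum_{i\in S}f_i^2e_i^2\lesssim n$. These indices contribute $\tilde O(\tau|S|^{1/2}n^{1/2})=\tilde O(q\tau^{1/8})=o(q)$.

Comparing the total with the first inequality in (A14) proves the lemma. ∎

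*Proof of Theorem 2.* Let $q$ be the integer part of $\min\{p/2,\ r-p,\ n^{1/(1+\epsilon)}\}$. The assumptions and (A1) give $qM(q)\ge c_2n$ for some $c_2>0$. Since $M(q)\le Cq$, it follows that $q\ge cn^{1/2}$.

Choose $\sigma$ so that $\phi\{1+\sigma M(q)\}\le q$. Take $\gamma\le c_2\min(1,c_0/4)$. Then convexity gives $\phi(1+\sigma\gamma n/q)\le c_0q/4$. Let $K^2=n/q$, and let $\Theta$ be the ball of radius $2K$ about $\theta_0$.

By Lemma 5, whp some $(\delta^{(1)},\delta^{(2)})$ has $\ell_1+\ell_2+\ell_3\le(1-c_0)q/2$. By Lemma 6, for small $\eta$ this sum is strictly larger whenever $\|\theta-\theta_0\|\le\eta$.

Whp the minimum of (3) is finite, by the first step in the proof of Theorem 1. Suppose a minimizer lay within $\eta$ of $\theta_0$. Replace its first two blocks by those from Lemma 5 and keep the third. The new point lies in $\Theta$ and has a strictly smaller value of (3), a contradiction. ∎

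*Proof of Theorem 4.* Take $\gamma=1/2$ and $\sigma=1$. The equations of groups 1–3 form a model with $2q$ parameters and $3q$ equations. On the unit ball it satisfies A.1–A.6 with absolute constants. Let $C_1\ge1$ be the corresponding constant in Theorem 3, and let $q$ be the integer part of $n^{2/3}(\log n)^{-C_1}/3$. By Theorem 3, whp

$$
\ell_1+\ell_2+\ell_3\ge q/2-n^{1/3}
$$

throughout that ball. Lemma 5 gives a point at which this sum is at most

$$
n/q+q/2+\tilde O(n^{1/3})-c_0K^2q^2/n .
$$

Both $n/q$ and $q^2/n$ are of order $n^{1/3}$ times a power of $\log n$. If $K$ is a sufficiently large power of $\log n$, the last display is therefore below $q/2-2n^{1/3}$.

Let $\Theta$ be the ball of radius $2K$ about $\theta_0$, so that A.6 holds. The replacement argument in the proof of Theorem 2 then excludes every minimizer within distance one of $\theta_0$. ∎

## References

*An improved dimensional growth rate for empirical likelihood* (2026). arXiv:2612.22418.

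CHANG, J., CHEN, S. X. & CHEN, X. (2015). High dimensional generalized empirical likelihood for moment restrictions with dependent data. *J. Economet.* **185**, 283–304.

CHANG, J., TANG, C. Y. & WU, T. T. (2018). A new scope of penalized empirical likelihood with high-dimensional estimating equations. *Ann. Statist.* **46**, 3185–3216.

CHEN, S. X., PENG, L. & QIN, Y. L. (2009). Effects of data dimension on empirical likelihood. *Biometrika* **96**, 711–722.

DEVILLE, J.-C. & SÄRNDAL, C.-E. (1992). Calibration estimators in survey sampling. *J. Am. Statist. Assoc.* **87**, 376–382.

DONALD, S. G., IMBENS, G. W. & NEWEY, W. K. (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. *J. Economet.* **117**, 55–93.

FAN, J. & LI, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Am. Statist. Assoc.* **96**, 1348–1360.

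GHOSH, S. & CHAUDHURI, S. (2019). Maximum likelihood under constraints: degeneracies and random critical points. arXiv:1910.01396.

HANSEN, L. P., HEATON, J. & YARON, A. (1996). Finite-sample properties of some alternative GMM estimators. *J. Bus. Econ. Statist.* **14**, 262–280.

HJORT, N. L., MCKEAGUE, I. W. & VAN KEILEGOM, I. (2009). Extending the scope of empirical likelihood. *Ann. Statist.* **37**, 1079–1111.

KITAMURA, Y. & STUTZER, M. (1997). An information-theoretic alternative to generalized method of moments estimation. *Econometrica* **65**, 861–874.

LENG, C. & TANG, C. Y. (2012). Penalized empirical likelihood and growing dimensional general estimating equations. *Biometrika* **99**, 703–716.

LIANG, H. & CHEN, J. (2023). Global consistency of empirical likelihood. arXiv:2303.16410.

MARTON, K. (1996). Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.* **24**, 857–866.

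NEWEY, W. K. & SMITH, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* **72**, 219–255.

NEWEY, W. K. & WINDMEIJER, F. (2009). Generalized method of moments with many weak moment conditions. *Econometrica* **77**, 687–719.

OWEN, A. B. (2001). *Empirical Likelihood*. New York: Chapman and Hall/CRC.

QIN, J. & LAWLESS, J. (1994). Empirical likelihood and general estimating equations. *Ann. Statist.* **22**, 300–325.

SCHENNACH, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. *Ann. Statist.* **35**, 634–672.

VERSHYNIN, R. (2018). *High-Dimensional Probability*. Cambridge: Cambridge University Press.
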